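# Sharp selection thresholds in sparse clipped generalized linear models with non-smooth clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clipped generalized linear model allows any injective Lipschitz function $\eta$ between the linear predictor and the canonical parameter. We show that the regularity of $\eta$ determines how large a coefficient must be in order to be selected. Consider $n$ Gaussian responses, a bounded well-conditioned design with $d$ columns, and at most $b$ non-zero coefficients. A suitably tuned spike-and-Laplace posterior recovers the support once the signals exceed a multiple of $\sqrt{\log d/n}+h\,\omega(h)$, where $h=\sqrt{b/n}$ and $\omega$ is the modulus of continuity of $\eta'$. For every concave $\eta$ this order is exact, as is the order of the model-size penalty that we use. If $\eta$ has a corner or a power singularity, we prove a lower bound for all procedures and all exponential families that matches up to a logarithm. A single corner raises the required signal from $\sqrt{\log d/n}$ to nearly $\sqrt{b/n}$.

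## 1 Introduction

In sparse linear regression with a well-conditioned design, coefficients of order $\sqrt{\log d/n}$ can be selected, however many of them there are. Castillo et al. (2015) developed the Bayesian theory for priors that give weight $d^{-as}$ to models of size $s$. They showed that a constant exponent $a$ can rule out strict supersets of the true model.

For generalized linear models (GLMs), Jeong and Ghosal (2021) obtained contraction rates. Selection at the level $\sqrt{\log d/n}$ was proved by Loh and Wainwright (2017) and Lee et al. (2025) when $s^3\log d$ is small relative to $n$. Li and Lu (2026) reached $s^2\log d=o(n)$ for logistic regression under further conditions. These works require a concave, three times differentiable log-likelihood. Rough links have been treated for Gaussian random designs, through the theory of single index models (Neykov et al., 2016).

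Guha and Pati (2021) introduced clipped GLMs, in which the design is fixed and the clipping function is only injective and Lipschitz. To exclude supersets they take $a$ proportional to the sparsity bound $b$, and they note that this slows down their contraction rate. They leave strong selection consistency open. The factor $b$ has no counterpart in the linear model, so we ask: *is it an artefact of the proof, or does a rough clipping function make selection harder?*

We show that selection is indeed harder, and we determine by how much. The governing quantity is $\Gamma=b\,\omega(\sqrt{b/n})^2$. An exponent of order $1+\Gamma/\log d$ excludes supersets, and for every concave clipping function no smaller order does. For a clipping function with a corner this order is $1+b/\log d$, so the factor $b$ is necessary up to a logarithm. With this penalty we prove strong selection consistency in the whole range $b\log d=o(n)$, without concavity or differentiability of the log-likelihood. Finally, we show that singular clipping functions obstruct every procedure, Bayesian or not.

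Several ideas come from elsewhere. The failure of the posterior is an incidental parameter effect in the sense of Neyman and Scott (1948). The bound for all procedures reduces selection to the estimation of a non-smooth additive functional, and then follows the two-prior method of Lepski et al. (1999) and Cai and Low (2011). Its exponent also occurs for Hölder functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021). For the upper bounds, Laplace approximation would need smoothness and $b^2\ll n$ (Katsevich, 2023). We use instead a synchronous coupling of Langevin diffusions, as in Huggins and Zou (2017), although our posterior is not log-concave.

Section 2 describes the model, Section 3 the prior and Section 4 the assumptions. The results are stated in Section 5 and proved in Appendices A–D, with auxiliary lemmas in Appendix E.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[U]_q=(\mathbb E|U|^q)^{1/q}$ for a random variable $U$. Scalar functions and products act on vectors coordinatewise. The support of $\beta$ is $S_\beta$. The true vector $\beta^*$ has support $S^*$ of size $s^*$, and $\beta^*_{\min}=\min_{j\in S^*}|\beta^*_j|$.

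The positive constants $c,C$ may change from line to line. They depend only on the exponential family, the clipping function and the design constant $\phi$ of Section 4. All statements are for sufficiently large $n$, and they also hold along subsequences.

## 2 The clipped GLM family

The responses $y_1,\dots,y_n$ are independent, with densities proportional to $\exp\{\theta_iT(y_i)-A(\theta_i)\}$ relative to a base measure. Here $\theta_i=\eta(x_i^{\mathsf T}\beta)$ and $\beta\in\mathbb R^{d_n}$. The *clipping condition* of Guha and Pati (2021) requires $\eta$ to be injective and Lipschitz, with values in an interval on which $A''$ is bounded. We take $\eta$ increasing.

### 2.1 The model for the posterior results

The identifiability and compatibility (IC) assumptions of Guha and Pati bound the Kullback–Leibler divergence from below by a quadratic, over the whole parameter space. Suppose the design has an intercept. Varying the intercept alone, these assumptions give $\mathrm{KL}(\eta(t)\,\|\,\eta(t'))\ge c(t-t')^2$ for all $t,t'$. Together with the clipping condition, this makes $\eta$ a bi-Lipschitz bijection of $\mathbb R$ and bounds $A''$ away from zero on $\mathbb R$.

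Among the families that they list, only the Gaussian has the last property. Theorems 1–3 therefore concern the model
$$
y_i=\eta(x_i^{\mathsf T}\beta^*)+\varepsilon_i,\qquad \varepsilon\sim N(0,I_n),\qquad \kappa\le\eta'\le1\ \text{ a.e.},\tag{2.1}
$$
with $\eta$ Lipschitz and $\kappa>0$ fixed. Theorem 4 allows any family.

### 2.2 Regularity of the clipping function

In model (2.1), define
$$
\omega(h)=\sup_{0\le t\le h}\|\eta'(\cdot+t)-\eta'\|_{L^\infty}.
$$
This function is non-decreasing, subadditive and bounded by $1$. It tends to zero at the origin exactly when $\eta$ has a uniformly continuous derivative.

In any family, we say that $\eta$ has a *singularity of order* $\sigma\in[1,2)$ at $t_0$ if
$$
\eta(t_0+t)=\eta(t_0)+c_1t+c_2t_+^{\sigma}+o(|t|^\sigma)\qquad(t\to0),\tag{2.2}
$$
where $c_1>0$ and $c_2\neq0$, and also $c_1+c_2>0$ if $\sigma=1$. Some examples are:

- *Corner:* $\eta(t)=\min(t,t/2)$ has $\sigma=1$ and $\omega(h)=1/2$ for $h>0$.
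- *Power singularity:* $\eta'(t)=1-\frac12\min(t_+,1)^{\sigma-1}$ with $1<\sigma<2$ has $\omega(h)=h^{\sigma-1}/2$ for $h\le1$.
- *Clipped Poisson:* take $\eta(t)=t$ below a level $\mathcal C_0$ and $\eta(t)=\mathcal C_0+(1-e^{\mathcal C_0-t})/2$ above it. This satisfies the clipping condition and has $\sigma=1$.

These functions are concave, as are all the clipping functions proposed by Guha and Pati.

## 3 The sparsity favoring prior

We keep their prior. A model $S\subset\{1,\dots,d_n\}$ has probability proportional to
$$
w_S=d_n^{-a_n|S|}\binom{d_n}{|S|}^{-1}.
$$
Given $S$, the coefficients in $S$ are independent with density $(\lambda_n/2)e^{-\lambda_n|t|}$, and the others are zero. The posterior is denoted by $\Pi_n(\cdot\mid Y)$.

## 4 Assumptions on the design and the prior

### 4.1 Order assumptions

We assume that $d_n>n$, $b_n\ge1$ and $b_n\log d_n=o(n)$. The truth lies in $\mathcal B_n=\{\beta:1\le|S_\beta|\le b_n\}$, with no bound on its entries.

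### 4.2 Design assumptions

Fix $\phi\in(0,1/3]$. Let $\mathcal X_n$ be the set of $n\times d_n$ matrices $X$ with entries in $[-1,1]$ that satisfy the restricted eigenvalue condition
$$
\|X\delta\|\ge\phi\sqrt n\,\|\delta\|\quad\text{whenever}\quad\|\delta\|_1\le8\sqrt{b_n}\,\|\delta\|.\tag{4.1}
$$
The cone in (4.1) contains all $3b_n$-sparse vectors. It also contains every $\delta$ with $\|\delta_{S^c}\|_1\le7\|\delta_S\|_1$ for some $|S|\le b_n$. Hence (2.1) and (4.1) imply the IC assumptions, with constants $\kappa\phi/\sqrt2$. Our negative results for model (2.1) thus occur under the hypotheses of Guha and Pati.

Below, "uniformly" means uniformly over $X\in\mathcal X_n$ and $\beta^*\in\mathcal B_n$.

### 4.3 Hyper-parameters

We assume that $a_n\ge1$ and $d_n^{-2}\le\lambda_n\le\sqrt{2\log d_n}$. The results are stated in terms of
$$
h_n=\sqrt{\frac{b_n}n},\qquad \Gamma_n=b_n\,\omega(h_n)^2,\qquad r_n=\sqrt{\frac{\log d_n}{n}}+h_n\,\omega(h_n).
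$$
None of these depends on $\beta^*$, and $nr_n^2\asymp\log d_n+\Gamma_n$.

## 5 Sharp thresholds for model selection

### 5.1 Posterior dimension and the cost of the penalty

The $\ell_1$ radius of Guha and Pati grows linearly in $a_n$. The exact dependence is $\sqrt{a_n}$.

**Theorem 1.** *Assume model (2.1).*

*(i) If $a_n\ge C$, then uniformly*
$$
\mathbb E\,\Pi_n\Big(|S_\beta|>2s^*\ \text{ or }\ \|\beta-\beta^*\|_1>Cs^*\sqrt{a_n\log d_n/n}\ \Big|\ Y\Big)\to0 .
$$

*(ii) For any $X\in\mathcal X_n$ and $1\le s^*\le b_n$, there is a $\beta^*$ with $s^*$ non-zero entries, all of absolute value $\frac12\sqrt{a_n\log d_n/n}$, such that $\mathbb E\,\Pi_n(|S_\beta|\ge s^*/2\mid Y)\to0$.*

In (ii) the posterior omits more than half of the signals, so the order of the radius in (i) cannot be reduced.

### 5.2 The penalty that excludes supersets

**Theorem 2.** *Assume model (2.1).*

*(i) If $a_n\ge C(1+\Gamma_n/\log d_n)$, then $\mathbb E\,\Pi_n(S_\beta\supsetneq S^*\mid Y)\to0$ uniformly.*

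*(ii) If $\eta$ is concave and $a_n\le c\,\Gamma_n/\log d_n$, then there are $X\in\mathcal X_n$ and $\beta^*\in\mathcal B_n$, with $\beta^*_{\min}$ as large as desired, such that $\mathbb E\,\Pi_n(S_\beta\supsetneq S^*\mid Y)\to1$.*

The mechanism is as follows. The posterior determines each linear predictor only up to an error of order $h_n$. On that scale $\eta$ departs from linearity by $h_n\omega(h_n)$. These departures can line up with an inactive column, which then gains $nh_n^2\omega(h_n)^2=\Gamma_n$ in log marginal likelihood.

Part (i) says that no design does worse. Its main ingredient is Lemma 4, which compares the posterior with that of the linearized model. The comparison rests on the fact that *the noise given a posterior draw* is strongly log-concave, whatever the shape of the posterior (Lemma 3).

### 5.3 Strong model selection consistency

**Theorem 3.** *Assume model (2.1) and $a_n\ge C(1+\Gamma_n/\log d_n)$. Then $\mathbb E\,\Pi_n(S_\beta=S^*\mid Y)\to1$, uniformly over $X\in\mathcal X_n$ and over those $\beta^*\in\mathcal B_n$ with $\beta^*_{\min}\ge C\sqrt{a_n\log d_n/n}$.*

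**Corollary 1.** *Assume model (2.1) with $\eta$ concave.*

*(i) Some choice of $a_n$ gives uniformly consistent selection over $\{\beta^*_{\min}\ge Cr_n\}$. No choice does so over $\{\beta^*_{\min}\ge cr_n\}$.*

*(ii) If $\Gamma_n/\log d_n\to\infty$, no choice of $a_n$ gives both uniform exclusion of supersets and uniform $\ell_1$ contraction at the rate $s^*\sqrt{\log d_n/n}$.*

The positive claim is Theorem 3 with the smallest admissible $a_n$. For the negative claims, apply Theorem 2(ii) when $a_n\le c\Gamma_n/\log d_n$. Otherwise $a_n\log d_n\ge cnr_n^2$, and Theorem 1(ii) applies.

### 5.4 A lower bound for all procedures

**Theorem 4.** *Consider any exponential family and any $\eta$ satisfying the clipping condition. Suppose that $\eta$ has a singularity of order $\sigma\in[1,2)$ at $t_0$, with $\eta(t_0)$ interior to the natural parameter space. If $b_n\to\infty$, there are designs $X\in\mathcal X_n$ for which*
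$$
\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{\beta^*}\ \mathbb P(\hat S\ne S^*)\ge\frac12 .
$$
*The infimum is over all selectors, and the supremum is over $\beta^*\in\mathcal B_n$ with*
$$
\beta^*_{\min}\ge c\left\{\sqrt{\frac{\log d_n}{n}}+\Big(\frac{b_n}{n\log b_n}\Big)^{\sigma/2}\right\}.
$$

For the two Gaussian examples of Section 2.2, $r_n\asymp\sqrt{\log d_n/n}+(b_n/n)^{\sigma/2}$. The posterior is therefore minimax for selection up to a factor $(\log b_n)^{\sigma/2}$.

When $d_n$ is polynomial in $n$, selection at the classical level $\sqrt{\log d_n/n}$ is possible in these examples up to sparsity $n^{1-1/\sigma}$ and no further, apart from logarithms. With a corner, it is already impossible when $b_n/\log b_n\gg\log d_n$.

## 6 Conclusion

The regularity of the clipping function does not affect the order of $\ell_1$ contraction under a constant penalty, but it governs selection. A penalty that grows with the sparsity is necessary under the assumptions of Guha and Pati, and we have found its exact order for every concave clipping function.

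Our results have three limitations. The threshold is exact for this family of posteriors, but the comparison with all procedures leaves a factor $(\log b_n)^{\sigma/2}$. The lower bounds are for the least favourable design. The upper bounds use Gaussian responses, and an extension to saturating clipping functions would need a local substitute for the IC assumptions.

## A Proof of Theorem 1

From now on we drop the subscript $n$ and write $s=s^*$. In model (2.1), put $\delta=\beta-\beta^*$, $v=X\delta$ and
$$
f_i(t)=\eta(x_i^{\mathsf T}\beta^*+t)-\eta(x_i^{\mathsf T}\beta^*),\qquad \ell(v)=\langle\varepsilon,f(v)\rangle-\tfrac12\|f(v)\|^2 .
$$
Thus $\ell$ is the log-likelihood ratio. Define
$$
m_S(B)=\int_{B\cap\mathbb R^S}e^{\ell(v)}(\lambda/2)^{|S|}e^{-\lambda\|\beta\|_1}\,d\beta_S,\qquad m_S=m_S(\mathbb R^d).
$$
The posterior probability of $S$ is proportional to $w_Sm_S$.

Since $\lambda\sqrt{b/n}\to0$, we have
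$$
\lambda\|\delta\|_1\le\tfrac12\|X\delta\|\quad\text{for every $\delta$ in the cone of (4.1)}.\tag{A.1}
$$
Outside the cone, $\|\beta^*\|_1-\|\beta\|_1\le2\sqrt b\|\delta\|-\|\delta\|_1\le-\frac34\|\delta\|_1$. In both cases,
$$
\lambda(\|\beta^*\|_1-\|\beta\|_1)\le\|v\|-\tfrac\lambda2\|\delta\|_1 .
$$

**Part (i).** For each $S$, apply Lemma 1(a) to the span of the columns in $S\cup S^*$, with $x=2(|S|+s)\log d$. By a union bound, with probability at least $1-2d^{-2}$ we have, for all $S$ and all $R\ge0$,
$$
m_S(\|v\|^2\ge R)\le e^{-\lambda\|\beta^*\|_1}\,d^{C(|S|+s)}\,e^{-\kappa^2R/4}\int(\lambda/2)^{|S|}e^{-\lambda\|\delta\|_1/2}\,d\beta_S .
$$
The integral equals $2^{|S|}\exp(-\lambda\|\beta^*_{S^*\setminus S}\|_1/2)$.

Lemma 1(b), together with (A.1), $\det(X_{S^*}^{\mathsf T}X_{S^*})\le n^s$ and $\lambda\ge d^{-2}$, gives $m_{S^*}\ge e^{-\lambda\|\beta^*\|_1}d^{-Cs}$ with probability tending to one. So, on an event whose probability tends to one uniformly,
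$$
\Pi(S_\beta=S,\ \|v\|^2\ge R\mid Y)\le d^{-a(|S|-s)+C(|S|+s)}\exp\Big(-\frac{\kappa^2R}{4}-\frac\lambda2\|\beta^*_{S^*\setminus S}\|_1\Big)\tag{A.2}
$$
for all $S$ and $R$. This holds for every $a\ge1$.

Now let $a$ exceed a large constant. There are at most $d^k$ models of size $k$. Sum (A.2) over $|S|>2s$ with $R=0$, and over $|S|\le2s$ with $R=R_0:=Cas\log d$. This gives
$$
\mathbb E\,\Pi(|S_\beta|>2s\ \text{ or }\ \|v\|^2>R_0\mid Y)\to0 .\tag{A.3}
$$
Outside this set, $\|\delta\|_1\le\sqrt{3s}\,\|v\|/(\phi\sqrt n)\le Cs\sqrt{a\log d/n}$.

**Part (ii).** Fix a support of size $s$ and put $L=as\log d/4$. The columns of $X$ have norm at most $\sqrt n$. Averaging over signs therefore shows that some choice of signs gives $\|X\beta^*\|^2\le L$. For that choice, $m_\emptyset=e^{\ell(-X\beta^*)}\ge e^{-L}$ with probability at least $1-e^{-L/8}$.

By Fubini's theorem $\mathbb Em_S=1$, so $\mathbb E\sum_{|S|\ge s/2}w_Sm_S\le2d^{-as/2}=2e^{-2L}$. Since $w_\emptyset=1$, the expected posterior probability of $\{|S_\beta|\ge s/2\}$ is at most $e^{-L/8}+2e^{-L}\to0$. ∎

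## B Proof of Theorem 2

**Part (i).** Let $D=\mathrm{diag}(D_i)$, where $D_i=f_i'(0)$ if $\omega(0+)=0$, and $D_i=1$ otherwise. In both cases $D_i\in[\kappa,1]$ and
$$
|f_i(t)-f_i(t')-D_i(t-t')|\le C|t-t'|\,\omega(|t|\vee|t'|).\tag{B.1}
$$
Put $g(t)=t^2\omega(|t|)^2$ and $H(v)=\sum_ig(v_i)$.

Fix $S=S^*\cup T$, with $T$ disjoint from $S^*$ and $1\le k=|T|\le2b$. Let $V_0\subset V$ be the column spans of $X_{S^*}$ and $X_S$. Decompose $v\in V$ as $v=(v-u)+u$, where $v-u\in V_0$ and $Du\perp DV_0$. The linear map $v\mapsto u$ has rank $k$ and norm at most $1/\kappa$.

Write $v-u=X(\tilde\beta-\beta^*)$ with $\tilde\beta\in\mathbb R^{S^*}$. The map $\beta_S\mapsto(\tilde\beta,\beta_T)$ is a shear, so its Jacobian is one. Since the slab density of $\beta_T$ integrates to one,
$$
\frac{m_{S^*}}{m_S}=\mathbb E\Big[\exp\big\{\ell(v-u)-\ell(v)+\lambda\|\beta_{S^*}\|_1-\lambda\|\tilde\beta\|_1\big\}\ \Big|\ \varepsilon\Big],
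$$
where $\beta$ is drawn from the posterior given the model $S$. By (A.1), $\lambda\|\beta-\tilde\beta\|_1\le\|u\|$. Jensen's inequality then gives
$$
\log(m_S/m_{S^*})\le\mathbb E\big[\ell(v)-\ell(v-u)+\|u\|\ \big|\ \varepsilon\big].\tag{B.2}
$$

Write $f(v)-f(v-u)=Du+\zeta$. The vector $\zeta$ is a function of $v$. It satisfies $|\zeta_i|\le|u_i|$ and, by (B.1), $|\zeta_i|\le C|u_i|\,\omega(|v_i|+|u_i|)$. Using $\langle Dv,Du\rangle=\|Du\|^2\ge0$, we obtain
$$
\begin{aligned}
\ell(v)-\ell(v-u)&=\langle\varepsilon-f(v),Du+\zeta\rangle+\tfrac12\|Du+\zeta\|^2\\
&\le\langle\varepsilon,Du\rangle+\|f(v)-Dv\|\,\|u\|+\langle\varepsilon-f(v),\zeta\rangle+\tfrac12\|u\|^2 .
\end{aligned}
$$

The first term is at most $\|P'\varepsilon\|\,\|u\|$, where $P'$ is a fixed orthogonal projection of rank $k$. By (B.1), the second is at most $C\sqrt{H(v)}\,\|u\|$. For the third, Lemma 3 gives $\varepsilon-f(v)=\tilde\varepsilon-\mathbb E[f(v')\mid v]$, where $v'$ is a second posterior draw. Lemma 2(b) then yields
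$$
\langle\varepsilon-f(v),\zeta\rangle\le|\Xi|\,\|u\|+C\|u\|^2+C\,\mathbb E[H(v)+H(v')\mid v],\qquad \Xi=\langle\tilde\varepsilon,\zeta/\|\zeta\|\rangle ,
$$
with $\Xi=0$ if $\zeta=0$. By Lemma 3, $[\Xi^2]_q\le Cq$ for $q\ge1$.

Lemma 4 bounds $[\|u\|^2]_q$ and $[H(v)]_q=[H(v')]_q$. Conditional expectations contract $L^q$, so (B.2) implies
$$
\big[(\log(m_S/m_{S^*}))_+\big]_q\le C(\Gamma+k+q).
$$
Take $q=2k\log d$, and use $\mathbb P(|U|>e[U]_q)\le e^{-q}$ and a union bound over $T$. With probability at least $1-2/d$, we get $\log(m_S/m_{S^*})\le C(\Gamma+k\log d)$ for all such $S$.

Since $3b\le d/2$, we have $w_S/w_{S^*}\le d^{-ak}$. Under the assumption on $a$, it follows that on this event
$$
\Pi(S_\beta=S^*\cup T\mid Y)\le d^{-2|T|}\quad\text{for all } T\subset(S^*)^c\text{ with }|T|\le2b .\tag{B.3}
$$
The sum over non-empty $T$ is at most $2/d$. Larger supersets are covered by (A.3).

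**Part (ii).** Here $b\ge\Gamma\to\infty$. We use the design of Lemma 5 and its notation, and put $\tau=m^{-1/2}\in[h,2h]$.

By concavity, there are points of differentiability $t_0<t_1\le t_0+h$ with $\eta'(t_0)-\eta'(t_1)\ge\omega(h)/2$. The inverse $\psi=\eta^{-1}$ is convex. With $\mu_0=\eta(t_0)$, and using $\eta'\le1$, it satisfies
$$
\psi(\mu)\ge t_0+\psi'(\mu_0)(\mu-\mu_0)+\tfrac12\omega(h)(\mu-\mu_0-h)_+ .\tag{B.4}
$$

Take $\beta^*=\beta^\circ(t_0,M)$ with $M\ge|t_0|+1$. Then $S^*=\mathbb G\setminus\{0\}$. For each $n$, choose $M$ so large that (A.2), with $R=0$ and summed over all $S\not\supseteq S^*$, is at most $1/n$. It remains to show that $w_{S^*}m_{S^*}/(w_{\mathbb G}m_{\mathbb G})\to0$ in probability. The bounds below do not depend on $M$.

In the integral defining $m_{\mathbb G}$, replace $\|\beta\|_1$ by $\sum_j\beta_j=\alpha_0$. Call the new integral $\tilde m$ and the associated probability measure $\tilde\Pi$. Let $\tilde q$ be the density of $\beta_0$ under $\tilde\Pi$. We have $\|\beta\|_1\ge\sum_j\beta_j$, with equality on the positive orthant. Hence
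$$
m_{S^*}\le(2/\lambda)\,\tilde m\,\tilde q(0),\qquad m_{\mathbb G}\ge\tilde m\,\tilde\Pi(\beta_j>0\text{ for all }j\in\mathbb G).\tag{B.5}
$$

Let $\bar y_l$ be the mean response in block $l$. Under $\tilde\Pi$ the $\alpha_l$ are independent, with densities proportional to
$$
\exp\{-(\bar y_l-\eta(t))^2/(2\tau^2)-\lambda t\,1_{\{l=0\}}\}.
$$
Since $\eta$ is bi-Lipschitz and $\lambda\tau\le1$, the conditional density of $(\alpha_l-\psi(\bar y_l))/\tau$ at $x$ is at most $Ce^{-cx^2}$. Also $|\psi(\bar y_l)-\alpha_l^*|/\tau$ is at most $1/\kappa$ times the modulus of a standard normal variable. So, under the joint law of the data and the draw, the variables $\Delta_l=(\alpha_l-\alpha^*_l)/\tau$ are independent with densities at most $Ce^{-cx^2}$.

For $l\ne0$, substituting $\mu=\eta(t)$ shows that the $\tilde\Pi$-mean of $\alpha_l$ is $\mathbb E[\psi(\mu)\psi'(\mu)]/\mathbb E\psi'(\mu)$, where $\mu\sim N(\bar y_l,\tau^2)$. Both $\psi$ and $\psi'$ are non-decreasing, so this is at least $\mathbb E\psi(\mu)$. Averaging over the data gives
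$$
\tau\,\mathbb E\Delta_l\ge\mathbb E\,\psi\big(\eta(\alpha^*_l)+\sqrt2\,\tau Z\big)-\alpha^*_l\ge0,\qquad Z\sim N(0,1).
$$
For $|l|\ge2$ we have $\alpha_l^*=t_0$, and (B.4) improves this to $\mathbb E\Delta_l\ge c\,\omega(h)$.

Let $\Sigma=\sum_{l\ne0}\Delta_l$. Hoeffding's inequality for sub-Gaussian variables gives $\mathbb P(\Sigma\le cp\,\omega(h))\le e^{-c\Gamma}$. Now $\beta_0=(\tau/p)(\Delta_0+\Sigma)$ and $p\,\omega(h)\to\infty$, so $\beta_0>0$ with probability tending to one. The same holds for all the other coordinates simultaneously, because $\beta^*_j\ge1$ and $\max_j|\beta_j-\beta_j^*|\le(\tau/p)\sum_l|\Delta_l|=O_P(\tau)$.

Conditioning on $\Sigma$ and using the density bound for $\Delta_0$, we also get
$$
\mathbb E\,\tilde q(0)\le C(p/\tau)\,\mathbb Ee^{-c\Sigma^2}\le d^2e^{-c_0\Gamma}
$$
for a constant $c_0>0$. By (B.5) and Markov's inequality, with probability tending to one,
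$$
\frac{w_{S^*}m_{S^*}}{w_{\mathbb G}m_{\mathbb G}}\le d^{a+1}\cdot\frac4\lambda\cdot d^3e^{-c_0\Gamma}\le d^{8a}e^{-c_0\Gamma}.
$$
This tends to zero if $a\log d\le c_0\Gamma/16$. ∎

## C Proof of Theorem 3

By (A.3) and Theorem 2(i), it suffices to consider models $S\not\supseteq S^*$ with $|S|\le2s$, restricted to $\|v\|^2\le R_0$. Note that $R_0\le an$. Put
$$
J=S^*\setminus S,\qquad j=|J|\ge1,\qquad T=S\setminus S^*,\qquad \bar S=S^*\cup T .
$$
We work on the event where (B.3) holds and $\|\varepsilon\|^2\le4n$. Its probability tends to one.

If $\beta\in\mathbb R^S$ has $\|v\|^2\le R_0$, its residual $\varepsilon-f(v)$ has norm at most $3\sqrt{an}$. Adding $z\in[-1/n,1/n]^J$ to $\beta$ moves $v$ by at most $j/\sqrt n$. It therefore lowers $\ell(v)-\lambda\|\beta\|_1$ by at most $5aj$. Integrating over $z$ gives
$$
m_S(\|v\|^2\le R_0)\le e^{5aj}(n/\lambda)^j\,m_{\bar S}(\|\beta_J\|_\infty\le1/n).
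$$
Also $w_S/w_{\bar S}\le d^{(a+1)j}$. By (B.3) applied to $\bar S$, there is a constant $C_1$ such that
$$
\Pi(S_\beta=S,\ \|v\|^2\le R_0\mid Y)\le d^{\,C_1aj-2|T|}\ \Pi(\|\beta_J\|_\infty\le1/n\mid S_\beta=\bar S,\,Y).\tag{C.1}
$$

On the span of $X_{\bar S}$, the map $Lv=\phi\sqrt n\,\delta_J$ has rank $j$ and norm at most one. If $\|\beta_J\|_\infty\le1/n$, then $\|Lv\|^2\ge\phi^2nj(\beta^*_{\min})^2/4$.

Apply Lemma 4 with $q=(C_1+2)aj\log d$. Since $\Gamma\le a\log d$, it gives $[\|Lv\|^2]_q\le Caj\log d$. If the constant in the condition on $\beta^*_{\min}$ is large enough, Markov's inequality bounds the expectation of the last factor of (C.1) by $e^{-q}$. The right side of (C.1) then has expectation at most $d^{-2j-2|T|}$. Its sum over $J\neq\emptyset$ and $T$ is at most $C/d$. ∎

## D Proof of Theorem 4

We use the design of Lemma 5. It is enough to prove the bound for each of the two terms of the threshold separately. The clipping condition gives
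$$
\mathrm{KL}(\eta(t)\,\|\,\eta(t'))\le C(t-t')^2.\tag{D.1}
$$

For the first term, take the $d$ vectors with a single non-zero entry equal to $c\sqrt{\log d/n}$. For small $c$, each has divergence at most $\frac14\log d$ from $\beta=0$. Fano's inequality gives an error probability of at least $3/4-o(1)$.

For the second term, we build two priors that have different supports but asymptotically indistinguishable data.

**Step 1: two mixing laws for one block.** Put $\theta_0=\eta(t_0)$. The function $A$ extends analytically to a complex disc around $\theta_0$. Let $q_z$ be the joint density of $m$ observations with parameter $\theta_0+z$, continued analytically in $z$. Since $A'$ is real on the real axis, for small $|z|$ we have
$$
\|q_z\|_{L^1}=\exp\big[m\{A(\theta_0+\Re z)-\Re A(\theta_0+z)\}\big]\le e^{C_1m(\Im z)^2}.
$$
Set
$$
R=\sqrt{\frac{2\log p}m},\qquad \tau=\frac1{(C_1+2)mR}.
$$
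Then $R\to0$, $m\tau^2\to0$, $R/\tau\asymp\log p$ and $\tau\asymp\sqrt{b/(n\log b)}$.

Fix a smooth function $\chi\ge0$, not identically zero and supported in $[1,2]$. Let $K(u)=\int\cos(u\xi)\chi(\xi)\,d\xi$. This is an even Schwartz function with $\int K=0$. For some $c_\sigma>0$ we have $|u|^\sigma=c_\sigma\int_0^\infty(1-\cos u\xi)\,\xi^{-1-\sigma}d\xi$. Therefore
$$
\int K(u)|u|^\sigma du=-\pi c_\sigma\int\chi(\xi)\,\xi^{-1-\sigma}d\xi\ne0.\tag{D.2}
$$

Let $K_n(u)=K(u)e^{-m\tau^2u^2}1_{\{|\tau u|\le R\}}$. Then $|K_n|\le|K|$ and $K_n\to K$ pointwise. Moreover,
$$
\int K_n(u)\,q_{\tau u}\,du=\frac1{2\tau}\int\chi(\xi)\sum_\pm\int_{-R}^Re^{\pm\mathrm i\xi z/\tau}e^{-mz^2}q_z\,dz\,d\xi .
$$
Replace the segment $[-R,R]$ by the other three sides of the rectangle of height $R$, taken above the axis for the sign $+$ and below it for the sign $-$. On these sides $|z|\ge R$, and the $L^1$ norm of the inner integrand is at most
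$$
\exp\{-|\Im z|/\tau-m(\Re z)^2+(C_1+1)m(\Im z)^2\}\le e^{-m|z|^2}\le p^{-2}.
$$
Hence $\|\int K_n(u)q_{\tau u}\,du\|_{L^1}\le Cp^{-2}\log p$. Integrating over the data gives the same bound for $|\int K_n|$.

Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $K_n$, normalized to be probability densities. Both normalizing constants tend to $\frac12\int|K|$. Thus the mixtures $Q_\pm=\int q_{\tau u}\,\nu_\pm(u)\,du$ satisfy
$$
\|Q_+-Q_-\|_{L^1}\le Cp^{-2}\log p.\tag{D.3}
$$

**Step 2: the mean linear predictors differ.** By (2.2), $\eta^{-1}$ has an expansion of the same form at $\theta_0$, with coefficients $c_1'$ and $c_2'\neq0$. For $U\sim\nu_\pm$, let $W=\eta^{-1}(\theta_0+\tau U)-t_0$ and $\mu_\pm=\mathbb EW$. Then $|W|\le CR$ and $\mathbb EW^2\le C\tau^2$.

The laws $\nu_\pm$ are symmetric, so the linear term does not contribute to $\mu_\pm$. Dominated convergence gives
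$$
\mu_+-\mu_-=\tau^\sigma\Big\{c_2'\,\frac{\int K(u)|u|^\sigma du}{\int|K|}+o(1)\Big\}.
$$
By (D.2), $|\mu_+-\mu_-|\asymp\tau^\sigma$.

**Step 3: two priors on $\beta$.** Start from $\beta^\circ(t_0,M)$ with $M=|t_0|+2$. Choose disjoint sets $\mathcal A$ and $\mathcal L$, each consisting of $p/4$ blocks with $|l|\ge2$. Under the prior with sign $\pm$, draw independent copies $W_l$, $l\in\mathcal A$, of $W$ using $\nu_\pm$, and let $\bar W$ be their average. Set
$$
\alpha_l=t_0+W_l\quad(l\in\mathcal A),\qquad \alpha_l=t_0-\mu_+-(\bar W-\mu_\pm)\quad(l\in\mathcal L),
$$
and leave the other blocks unchanged.

By (E.4), $\beta_0=(\mu_\pm-\mu_+)/4$ exactly, and every other coefficient in $\mathbb G$ moves by at most $CR$. So the support is $\mathbb G\setminus\{0\}$ under the first prior and $\mathbb G$ under the second. Under both, every non-zero coefficient has absolute value at least $c\tau^\sigma$.

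Suppose that we delete the term $\bar W-\mu_\pm$ from the blocks in $\mathcal L$. By (D.1) and Pinsker's inequality, the marginal law of the data changes in total variation by at most
$$
C\{pm\operatorname{Var}\bar W\}^{1/2}\le C(m\tau^2)^{1/2}\to0 .
$$
After this deletion, the two marginal laws are products that differ only in the blocks of $\mathcal A$. By (D.3), their distance is at most $Cp^{-1}\log p\to0$.

The original marginal laws are therefore at distance $o(1)$. Any selector errs with probability at least $1/2-o(1)$ under one of the two priors. ∎

## E Auxiliary results

Lemmas 1–4 concern model (2.1) and use the notation of Appendices A and B.

**Lemma 1.** *Let $V\subset\mathbb R^n$ be a subspace of dimension $p\ge1$, and let $x\ge0$.*

*(a) With probability at least $1-e^{-x}$, we have $\ell(v)+\|v\|\le C(p+x)-\kappa^2\|v\|^2/4$ for all $v\in V$.*

*(b) For some standard normal variable $Z$, we have $\log\int_Ve^{\ell(v)-\|v\|}dv\ge-2p-\sqrt p\,|Z|$.*

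*Proof.* (a) The map $f$ is a contraction with $f(0)=0$. By the Sudakov–Fernique inequality, the supremum of $\langle\varepsilon,f(v)\rangle$ over the ball of radius $\rho$ in $V$ has mean at most $\rho\sqrt p$. This supremum is $\rho$-Lipschitz in $\varepsilon$.

For an integer $j\ge1$, take $\rho=j\sqrt{p+x}$. By Gaussian concentration, the supremum exceeds $j(1+\sqrt{2j})(p+x)$ with probability at most $e^{-x-j}$. Outside these events, on the shell $j-1\le\|v\|/\sqrt{p+x}\le j$,
$$
\ell(v)+\|v\|+\kappa^2\|v\|^2/4\le\{j(2+\sqrt{2j})-\kappa^2(j-1)^2/4\}(p+x)\le C(p+x).
$$

(b) Let $\zeta$ be standard normal on $V$, so that its density is at most one. By Jensen's inequality, the logarithm is at least $\langle\varepsilon,\mathbb Ef(\zeta)\rangle-p/2-\sqrt p$. Finally, $\|\mathbb Ef(\zeta)\|\le\sqrt p$. ∎

**Lemma 2.** *Let $\omega$ be any non-decreasing subadditive function with values in $[0,1]$, and let $g(t)=t^2\omega(|t|)^2$. For real $t,t',u$ and $\gamma>0$:*

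*(a) $g(t+t')\le16\{g(t)+g(t')\}$ and $t^2\omega(|t'|)^2\le g(t)+g(t')$;*

*(b) $|ut|\,\omega(|t'|+|u|)\le\gamma u^2+C_\gamma\{g(t)+g(t')\}$.*

*Proof.* Let $M=|t|\vee|t'|$. Part (a) follows from monotonicity and $\omega(2M)\le2\omega(M)$.

In (b), the left side is at most $\gamma u^2$ if $M\le\gamma|u|$. Otherwise $|t'|+|u|\le(1+1/\gamma)M$. The left side is then at most $(2+1/\gamma)|u|M\omega(M)\le\gamma u^2+C_\gamma g(M)$. ∎

For the next two lemmas, fix $S\supseteq S^*$ with $|S|\le3b$. Let $V$ be the span of $X_S$ and $P$ the orthogonal projection onto $V$. Draw $\beta$ from the posterior given the model $S$. Conditionally on $\varepsilon$, the vector $v$ then has density
$$
e^{\ell(v)-\Lambda(v)}/\mathcal Z(\varepsilon)\quad\text{on }V,\qquad \Lambda(v)=\lambda(\|\beta\|_1-\|\beta^*\|_1).
$$
We have $\Lambda(0)=0$, and $\Lambda$ is 1-Lipschitz by (A.1). Let $v'$ be a second draw, independent of $v$ given $\varepsilon$. Expectations refer to the joint law of $(\varepsilon,v,v')$.

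**Lemma 3.** *We have $\mathbb E[\varepsilon\mid v]=\mathbb E[f(v)-f(v')\mid v]$. Let $\tilde\varepsilon=\varepsilon-\mathbb E[\varepsilon\mid v]$, and let $B=B(v)$ be a matrix of operator norm at most one. Then for $q\ge1$,*
$$
[\|B\tilde\varepsilon\|^2]_q\le2[\|B\|_F^2]_q+Cq .
$$

*Proof.* Given $v$, the density of $\varepsilon$ is proportional to
$$
\exp\{-\tfrac12\|\varepsilon-f(v)\|^2-\log\mathcal Z(\varepsilon)\}.
$$
Its score has mean zero, and $\nabla\log\mathcal Z(\varepsilon)=\mathbb E[f(v')\mid\varepsilon]$. This proves the first claim.

Since $\ell$ is affine in $\varepsilon$, the function $\log\mathcal Z$ is convex. So the conditional density has the form $e^{-F}$ with $\nabla^2F\succeq I$. Under such a law the covariance is at most $I$, and a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Bakry et al., 2014, Chapters 4 and 5). Hence $\mathbb P(\|B\tilde\varepsilon\|>\|B\|_F+t\mid v)\le e^{-t^2/2}$, which gives the second claim. ∎

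**Lemma 4.** *Let $L$ be a linear map on $V$ of rank at most $k$ and norm at most one. For $n$ beyond a threshold that does not depend on $X$, $\beta^*$, $S$, $L$ or $q\ge1$,*
$$
[H(v)]_q\le C(\Gamma+q),\qquad[\|Lv\|^2]_q\le C(\Gamma+k+q).
$$

*Proof.* **Step 1: reductions.** By Lemma 1, with probability at least $1-3e^{-x}$ the conditional density of $v$ is at most $\exp\{C(b+x)-\kappa^2\|v\|^2/4\}$. Integrating this bound gives $\mathbb P(\|v\|^2>C(b+x))\le4e^{-x}$. Thus
$$
[\|v\|^2]_q\le C(b+q).\tag{E.1}
$$
If $\omega(0+)>0$, then $\Gamma\asymp b$, and (E.1) proves the lemma.

Assume from now on that $\omega(0+)=0$. We may take $f_i$ and $\Lambda$ smooth. Indeed, mollifying them and subtracting their values at zero preserves the bounds on the slopes, the modulus $\omega$ and the Lipschitz constant of $\Lambda$. These are the only properties used below, and Fatou's lemma transfers the conclusion to the limit. We put $D_i=f_i'(0)$ for the smoothed functions. Note also that
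$$
P_{ii}=x_{iS}^{\mathsf T}(X_S^{\mathsf T}X_S)^{-1}x_{iS}\le3h^2/\phi^2,\qquad h^2\log n\to0 .
$$

**Step 2: the linearized posterior.** Given $\varepsilon$, let $\xi\in V$ have density proportional to $\exp(\langle\varepsilon,D\xi\rangle-\|D\xi\|^2/2)$. Unconditionally, $\xi$ is a centred Gaussian vector with covariance at most $2\kappa^{-2}P$.

By subadditivity,
$$
|t|\,\omega(|t|)\le\vartheta(t):=|t|\min\{1,\ \omega(h)(1+|t|/h)\}.
$$
The function $\vartheta$ is 2-Lipschitz, and $\mathbb E\|\vartheta(\xi)\|^2\le Cnh^2\omega(h)^2=C\Gamma$. Gaussian concentration gives
$$
[H(\xi)]_q\le C(\Gamma+q),\qquad[\|L\xi\|^2]_q\le C(k+q).\tag{E.2}
$$

**Step 3: coupling.** Given $\varepsilon$, run the Langevin diffusions of the two posteriors with the same Brownian motion $\mathsf B_t$ on $V$:
$$
\begin{aligned}
dv_t&=\big[P\{(\varepsilon-f(v_t))f'(v_t)\}-\nabla\Lambda(v_t)\big]dt+\sqrt2\,d\mathsf B_t,\\
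d\xi_t&=P(D\varepsilon-D^2\xi_t)\,dt+\sqrt2\,d\mathsf B_t .
\end{aligned}
$$
The drifts are smooth and grow at most linearly. Start each process from its invariant law. Then $(\varepsilon,v_t)$ and $(\varepsilon,\xi_t)$ have the laws of $(\varepsilon,v)$ and $(\varepsilon,\xi)$ for every $t$.

Let $r=v_t-\xi_t$, and suppress the time index. We can write $f_i(v_i)f_i'(v_i)=k_iv_i$, where $k_i\ge\kappa^2$ and $|k_i-D_i^2|\le2\omega(|\xi_i|+|r_i|)$. By Lemma 2(b),
$$
r_i(k_iv_i-D_i^2\xi_i)=k_ir_i^2+(k_i-D_i^2)\xi_ir_i\ge\tfrac34\kappa^2r_i^2-Cg(\xi_i).
$$
Put $G_i(t)=f_i'(t)-D_i$ and $N=\|P(\varepsilon\,G(v))\|$. The Brownian terms cancel in $r$, so
$$
\frac d{dt}\|r\|^2\le-\kappa^2\|r\|^2+C\{N^2+H(\xi)+1\}.
$$

Let $\mathcal R=\limsup_{t\to\infty}[\|v_t-\xi_t\|^2]_q$, which is finite by (E.1). The inequalities of Grönwall and Minkowski, stationarity and (E.2) give
$$
\mathcal R\le C\{[N^2]_q+\Gamma+q\}.\tag{E.3}
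$$

We claim that for each fixed $\gamma\in(0,1)$ and all large $n$,
$$
[N^2]_q\le C\gamma^2\mathcal R+C_\gamma(\Gamma+q),
$$
with $C$ independent of $\gamma$. Taking $\gamma$ small in (E.3) then gives $\mathcal R\le C(\Gamma+q)$. The lemma follows from this and (E.2), because $H(v)\le16\{H(\xi)+\|r\|^2\}$ and $\|Lv\|\le\|L\xi\|+\|r\|$.

To prove the claim, write $G=G^{(1)}+G^{(2)}$, where $G^{(1)}$ is $G$ truncated to $[-\gamma,\gamma]$. Then $N\le N_1+N_2$, where $N_1$ and $N_2$ are defined like $N$, with $G^{(1)}$ and $G^{(2)}$ in place of $G$.

**Step 4: the truncated part.** Let $\omega_\gamma=\omega\wedge\gamma$, and define $H_\gamma$ from $\omega_\gamma$ as $H$ is defined from $\omega$. Let $B=P\,\mathrm{diag}(G^{(1)}(v))$. Since $|G_i^{(1)}(t)|\le\omega_\gamma(|t|)$, Lemma 2(a) and the first part of Lemma 3 give
$$
\|B\|_F^2\le Ch^2\sum_i\omega_\gamma(|v_i|)^2\le C\{\Gamma+H_\gamma(v)\},
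$$
$$
\|B\,\mathbb E[\varepsilon\mid v]\|^2\le\mathbb E\Big[\sum_i\omega_\gamma(|v_i|)^2(|v_i|+|v_i'|)^2\ \Big|\ v\Big]\le4\,\mathbb E[H_\gamma(v)+H_\gamma(v')\mid v].
$$
The second part of Lemma 3 now yields $[N_1^2]_q\le C\{\Gamma+q+[H_\gamma(v)]_q\}$.

At every time of the coupling, $H_\gamma(v)\le16\{H(\xi)+\gamma^2\|r\|^2\}$. Letting $t\to\infty$, we get $[N_1^2]_q\le C(\Gamma+q+\gamma^2\mathcal R)$.

**Step 5: the remainder.** Choose constants $t_1\in(0,1]$ and $t_2\in(0,t_1/4]$ with $\omega(t_1)\le\gamma$ and $\omega(2t_2)\le\gamma t_1$. Each $G_i^{(2)}$ vanishes on $[-t_1,t_1]$, is bounded by one, and has modulus of continuity at most $\omega$. Let $\rho(v)$ be the Euclidean distance from $v$ to $\{z\in V:\|z\|_\infty\le t_2\}$.

We use the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). For any norm $|\cdot|_*$ on a Euclidean space, the Euclidean unit ball has a $t$-net in that norm of log-cardinality at most $C(\mathbb E|Z|_*/t)^2$, where $Z$ is standard normal. Here $\mathbb E\|P\varepsilon\|_\infty\le Ch\sqrt{\log n}\to0$. So, for large $n$ and every integer $j\ge1$, the ball of radius $j$ in $V$ contains a $t_2$-net $\mathcal N_j$ in $\|\cdot\|_\infty$ with $\log|\mathcal N_j|\le\gamma^2j^2$.

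For $z\in\mathcal N_j$, let $I_z=\{i:|z_i|>t_1/2\}$, so that $|I_z|\le4j^2/t_1^2$. If $\rho(v)\le j$, then $\|v-z\|_\infty\le2t_2$ for some $z\in\mathcal N_j$. Both $G^{(2)}(v)$ and $G^{(2)}(z)$ then vanish outside $I_z$, and therefore
$$
N_2\le F_z:=\|P(\varepsilon\,G^{(2)}(z))\|+\gamma t_1\|\varepsilon_{I_z}\| .
$$

The variable $F_z$ is 2-Lipschitz in $\varepsilon$. For large $n$, its mean is at most $(Ch+\gamma t_1)\,2j/t_1\le3\gamma j$. Put $U=\sup_{j}\max_{z\in\mathcal N_j}(F_z-7\gamma j)_+$. Gaussian concentration gives
$$
\mathbb P(U>t)\le\sum_{j\ge1}e^{\gamma^2j^2-(4\gamma j+t)^2/8}\le C_\gamma e^{-t^2/8}.
$$
Thus $N_2\le7\gamma(\rho(v)+1)+U$, with $[U^2]_q\le C_\gamma q$.

Finally, $\rho(v)\le\rho(\xi)+\|r\|$ along the coupling. For large $n$ we have $\mathbb P(\|\xi\|_\infty\le t_2)\ge1/2$. The Lipschitz function $\rho(\xi)$ therefore has median zero, and $[\rho(\xi)^2]_q\le Cq$. Hence $[N_2^2]_q\le C\gamma^2\mathcal R+C_\gamma q$, which proves the claim. ∎

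**Lemma 5.** *Let $p=2^\nu\in(b/2,b]$, $m=\lfloor n/(2p)\rfloor$ and $\mathbb G=\{0,1\}^\nu$. Index the first $p$ columns by $\mathbb G$, and write $|j|$ for the number of ones in $j\in\mathbb G$. There is an $X\in\mathcal X_n$ with $p$ disjoint blocks of $m$ rows, also indexed by $\mathbb G$, with the following property. For $\beta$ supported on $\mathbb G$, the linear predictor equals $\alpha_l$ on block $l$ and vanishes on the remaining rows, where*
$$
\alpha_l=\sum_{j\in\mathbb G}(-1)^{l\cdot j}\beta_j,\qquad\beta_j=\frac1p\sum_{l\in\mathbb G}(-1)^{l\cdot j}\alpha_l .\tag{E.4}
$$
*Define $\beta^\circ(t_0,M)$ by $\beta_0^\circ=0$ and $\beta^\circ_j=M|j|-t_0$ for $j\in\mathbb G\setminus\{0\}$. This vector has $\alpha_l=t_0$ whenever $|l|\ge2$.*

*Proof.* Take $X$ block diagonal. Its first diagonal block is the Hadamard matrix $((-1)^{l\cdot j})$, with each row repeated $m$ times. Its second is a matrix $X'$ of signs, with $n'=n-pm\ge n/2$ rows and $d-p$ columns.

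By Mendelson et al. (2007), if a set of unit vectors has Gaussian width $w$ and $n'\ge C(1+w^2)$, then a random sign matrix satisfies $\|X'\delta\|^2\ge n'/2$ throughout that set with positive probability. The unit vectors with $\|\delta\|_1\le8\sqrt{2b}$ have $w^2\le Cb\log d=o(n)$. We fix an $X'$ that satisfies the bound on this set.

Let $\delta=(\delta_1,\delta_2)$ lie in the cone of (4.1). If $\|\delta_1\|^2\ge\|\delta\|^2/2$, then $\|X\delta\|^2\ge pm\|\delta_1\|^2\ge n\|\delta\|^2/8$. Otherwise $\|\delta_2\|_1\le8\sqrt{2b}\|\delta_2\|$, and $\|X\delta\|^2\ge n'\|\delta_2\|^2/2\ge n\|\delta\|^2/8$. Hence $X\in\mathcal X_n$.

Formula (E.4) is Hadamard inversion. The affine function $j\mapsto M|j|-t_0$ is orthogonal to every character with $|l|\ge2$. Changing its value at $j=0$ from $-t_0$ to $0$ adds $t_0$ to each $\alpha_l$. ∎
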